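# On the Cost of Fixed Directions in Set-valued Optimization with a Convex Semialgebraic Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vectorizing a set-valued optimization problem by linear functionals means using one finite set of directions for all values of the objective map. We ask how many more directions this takes than the approximation of a single value. Let the ordering cone in $\mathbb R^m$ be semialgebraic, let the objective map have compact values and a convex semialgebraic graph, and let the feasible set be a compact subset of the interior of its domain. We prove that only a constant factor, depending on the problem, is lost. For accuracy $\varepsilon$ on a fixed ball, the hardest single value and the whole family both need the order $\varepsilon^{-j/2}$ of directions, where $j\le m-1$ is a geometrically defined integer. A cutting-plane loop attains this order. Hence $O(\varepsilon^{-(m-1)/2})$ objectives suffice for the known sandwiching property of weakly minimal solutions, the square root of the number provided by a grid. If the values are polytopes, they can all be described with one constraint matrix, and for polyhedral cones the vectorization is exact. The constant factor bound fails if convexity of the graph, semialgebraicity, or the interiority condition is dropped.

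**Keywords:** set-valued optimization, vectorization, convex graph, semialgebraic sets, polyhedral approximation

**Mathematics subject classifications (MSC 2010):** 14P10, 52A27, 54C60, 90C29

## 1 Introduction

In the set approach to set-valued optimization, feasible points are ranked by comparing their entire image sets, see [15]. For convex images, Jahn [13] expressed these comparisons through the extremal values of linear functionals. Eichfelder and Rocktäschel [12] kept finitely many of the functionals, called directions, and obtained a multi-objective replacement problem. A second scheme, based on finitely many image points, is due to Eichfelder, Quintana and Rocktäschel [11].

Eichfelder, Gerlach, Quintana and Rocktäschel [10] compared the two schemes. For a polyhedral ordering cone, they showed that finitely many directions recover the weakly minimal solutions exactly if the values are polytopes $\{y\mid Ay\le b(x)\}$ with a fixed matrix $A$. For maps with a convex graph, they certify each weakly minimal solution with respect to the lower-type relation by $n+1$ directions, where $n$ is the dimension of the preimage space. These directions depend on the solution. For directions fixed in advance, the guarantee in [10, Remark 3.4] and [12] uses a grid with the order $\varepsilon^{-(m-1)}$ of points.

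Much less is needed for a single convex set. By Dudley [9] and by Bronshtein and Ivanov [8], the order $\varepsilon^{-(m-1)/2}$ suffices. Shape-dependent estimates are given in [3], and Schneider and Wieacker [21] derived lower bounds from the dimension of the set of farthest points. Adaptive cutting methods are analyzed in [16] and, for convex vector optimization, in [1, 2]. Sharp rank-dependent exponents for quadratic functions appear in [19]. In these results the normals are adapted to one set or function. Applying Dudley's theorem to the graph of a map does give common normals, but with the exponent $(n+m-1)/2$.

This suggests the following question: *what does it cost that all values must share their directions?* In general, the cost can be as large as the entire grid. We show that it is a constant factor if the cone is semialgebraic, the map has compact values and a convex semialgebraic graph, and the feasible set is a compact subset of the interior of the domain. Every graph given by linear matrix inequalities, or by a projection of such a system, is convex and semialgebraic. Under these assumptions:

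- If the values are polytopes, then the fixed matrix assumed in [10] exists automatically (Theorem 3.4).
- One value alone needs the same order $\varepsilon^{-j/2}$ of directions as all values together, and every run of a cutting-plane loop attains it (Theorem 3.6).
- The sandwiching property of [12] holds with $O(\varepsilon^{-(m-1)/2})$ objectives for the lower-type, upper-type and set less relations, whatever $n$ is (Theorem 3.7). For the lower-type relation this order is attained (Proposition 3.9).

To our knowledge, these results are new. Some ingredients are borrowed. Counting point-normal pairs at scale $\sqrt\varepsilon$ is the idea of [8, 9]. Reducing an intersection of convex sets to boundedly many members goes back to the quantitative Helly theorem [5], and Naszódi [17] did this with John's contact points. Lemma 3.1 is a parametric form of a dimension count familiar for a single semialgebraic convex set, cf. [7]. For faces parallel to a subspace in general convex bodies, see [18].

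Section 2 fixes the setting and collects the tools. Section 3 contains the results, their proofs, and the counterexamples. Section 4 closes with some remarks.

## 2 Preliminaries

We write $[r]:=\{1,\dots,r\}$, $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\bar{\mathbb B}(x,\rho)$ for a closed ball. The dual cone of $C$ is $C^\star$.

**Assumption 1** *Let $m\ge2$, let $C\subseteq\mathbb R^m$ be a closed, convex, pointed and solid cone, and fix $\bar k\in\operatorname{int}(C)$. Let $\Omega\subseteq\mathbb R^n$ be nonempty and compact, and let $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ have nonempty compact convex values on $\Omega$. Fix a real number $R>\sup\{\|y\|\mid y\in F(\Omega)\}$.*

For $A,B\subseteq\mathbb R^m$, we write $A\preceq^l_CB$ if $B\subseteq A+C$, $A\preceq^u_CB$ if $A\subseteq B-C$, and $A\preceq^s_CB$ if both hold. Replacing $C$ by $\operatorname{int}(C)$ gives the relations $\prec^\diamondsuit_C$, $\diamondsuit\in\{l,u,s\}$. The set $\operatorname{wargmin}(\mathcal{SP}^\diamondsuit)$ consists of all $\bar x\in\Omega$ such that no $x\in\Omega$ satisfies $F(x)\prec^\diamondsuit_CF(\bar x)$.

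We normalize directions by
$$\Lambda:=\{\ell\in C^\star\mid \ell^\top\bar k=1\}.$$
This is a compact convex set of dimension $d:=m-1$. Interiors and boundaries of its subsets refer to its affine hull. Put
$$\varphi(x,\ell):=\min_{y\in F(x)}\ell^\top y,\qquad \psi(x,\ell):=\max_{y\in F(x)}\ell^\top y .$$
For finite $\mathcal L,\mathcal U\subseteq\Lambda$, not both empty, the problem $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ of [10, 12] minimizes over $\Omega$ the vector $f_{\mathcal L,\mathcal U}(x)$ with components $\varphi(x,\ell)/\|\ell\|$, $\ell\in\mathcal L$, and $\psi(x,\ell)/\|\ell\|$, $\ell\in\mathcal U$. Its set of Pareto minimal points is denoted by argmin. A point $\bar x\in\Omega$ belongs to $\varepsilon\text{-}\operatorname{wargmin}(\mathrm{MOP}_{\mathcal L,\mathcal U})$ if no $x\in\Omega$ satisfies $f_{\mathcal L,\mathcal U}(x)<f_{\mathcal L,\mathcal U}(\bar x)-\varepsilon e$. The prefix is omitted for $\varepsilon=0$.

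We always take $\mathcal U=\emptyset$ if $\diamondsuit=l$, and $\mathcal L=\emptyset$ if $\diamondsuit=u$. Then, by [10, Theorem 3.1],
$$\operatorname{wargmin}(\mathrm{MOP}_{\mathcal L,\mathcal U})\subseteq\operatorname{wargmin}(\mathcal{SP}^\diamondsuit).\tag{2.1}$$
If equality holds for some finite $\mathcal L,\mathcal U$, then $(\mathcal{SP}^\diamondsuit)$ has the weakly minimal finite dimensional vectorization property (wFDVP).

To measure accuracy in the image space, let
$$\tau(x,y):=\max_{\ell\in\Lambda}\big(\varphi(x,\ell)-\ell^\top y\big),\tag{2.2}$$
and define $\tau_{\mathcal L}$ in the same way with $\mathcal L$ in place of $\Lambda$. By separation, $y+t\bar k\in F(x)+C$ if and only if $t\ge\tau(x,y)$. Thus $\tau-\tau_{\mathcal L}$ is the distance, along $\bar k$, between the boundary of $F(x)+C$ and that of its outer approximation with normals $\mathcal L$.

**Definition 2.1** *Let Assumption 1 hold. A nonempty finite set $\mathcal L\subseteq\Lambda$ is $\varepsilon$-accurate at $x$ if $\tau(x,y)-\tau_{\mathcal L}(x,y)\le\varepsilon$ whenever $\|y\|\le R$. The least cardinality of such a set is $N(x,\varepsilon)$. The least cardinality of a set that is $\varepsilon$-accurate at every $x\in\Omega$ is $N(\Omega,\varepsilon)$.*

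Every $\varepsilon/(2R)$-net of $\Lambda$ is $\varepsilon$-accurate, so $N(\Omega,\varepsilon)=O(\varepsilon^{-d})$. Our question is how $N(\Omega,\varepsilon)$ compares with $\max_{x\in\Omega}N(x,\varepsilon)$.

**Definition 2.2** *A direction $\ell\in\Lambda$ is extreme for $F(x)$ if it is not the midpoint of a nondegenerate segment in $\Lambda$ on which $\varphi(x,\cdot)$ is affine. The set of extreme directions is $\Gamma(x)$.*

Apply Minkowski's theorem to the hypograph of the concave function $\varphi(x,\cdot)$ over $\Lambda$, truncated from below. It represents every $v\in\Lambda$ as a convex combination with
$$v=\sum_i\lambda_i\ell^i,\qquad \varphi(x,v)=\sum_i\lambda_i\varphi(x,\ell^i),\qquad \ell^i\in\Gamma(x).\tag{2.3}$$
In particular, the maximum in (2.2) is attained in $\Gamma(x)$.

**Assumption 2** *In addition to Assumption 1, let $C$ be semialgebraic, let $\operatorname{gph}(F)$ be convex and semialgebraic, let all values of $F$ be compact, and let $\Omega\subseteq D:=\operatorname{int}(\operatorname{dom}(F))$.*

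Then $\varphi$ is finite and convex-concave on $D\times\mathbb R^m$, hence Lipschitz on compact subsets [20, Theorem 35.1]. In particular, on compact subsets of $D$ the map $F$ is bounded, and so are the subdifferentials $\partial_x\varphi(x,\ell)$, uniformly in $\ell\in\Lambda$.

We use the following standard facts, see [6]. Sets defined by first-order formulas from semialgebraic data are semialgebraic, and they admit semialgebraic selections. The domain of a semialgebraic function splits into finitely many smooth cells on which the function is $C^2$. Closures and semialgebraic images do not increase dimension, and $\operatorname{cl}(S)\setminus S$ has smaller dimension than a nonempty semialgebraic set $S$. We put
$$j(x):=\dim\Gamma(x),\qquad j:=\max_{x\in\Omega}j(x)\in\{0,\dots,m-1\}.$$
For example, $j(x)=0$ if $F(x)$ is a polytope and $C$ is polyhedral, while $j(x)=m-1$ for a Euclidean ball of positive radius.

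We call $\ell\in\Gamma(x)$ *regular of dimension $i$* if, near $\ell$, the set $\Gamma(x)$ is an $i$-dimensional $C^2$ submanifold on which $\varphi(x,\cdot)$ is $C^2$. By the facts above, regular directions are dense in $\Gamma(x)$, and some have dimension $j(x)$.

Two further results will be needed.

**Proposition 2.3** [22, Chapter 5] *Let $(W_t)$ be a semialgebraic family of sets of dimension at most $i$, all contained in one bounded set. There is $c>0$ such that, for all $t$ and all $\delta\in(0,1]$, the set $W_t$ can be covered by at most $c\delta^{-i}$ sets of diameter at most $\delta$.*

**Proposition 2.4** [14], [4, Lecture 3] *Let $K$ be a convex body in a $d$-dimensional affine space and $r:=d(d+3)/2$. There are an ellipsoid $p+E\subseteq K$ with center $p$ and $r$ common boundary points of $K$ and $p+E$, not necessarily distinct, with the following property. The half-spaces supporting $p+E$ at these points intersect in a subset of $p+dE$.*

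## 3 Common Directions for Convex Semialgebraic Graphs

### 3.1 Extreme Directions and Exact Vectorization

The set $\Gamma(x)$ may change with $x$. We first show that the union of these sets has no larger dimension than its largest member. For $x\in D$, $\ell\in\Lambda$ and $i\in\{0,\dots,d\}$, define
$$\Phi(x,\ell):=\{y\in F(x)+C\mid \ell^\top y=\varphi(x,\ell)\},$$
$$\Delta_i:=\{\ell\in\Lambda\mid \exists\,x\in D:\ \dim\Phi(x,\ell)\ge d-i\}.$$
The sets $\Delta_i$ are semialgebraic and increase with $i$. Neither they nor the next three statements involve $\Omega$.

**Lemma 3.1** *Under Assumption 2, $\dim\Delta_i\le i$.*

*Proof.* Let $q:=\dim\Delta_i\ge1$. By selection and cell decomposition, there are $C^1$ maps on an open subset of $\mathbb R^q$ as follows: an immersion $\ell(t)\in\Delta_i$, points $x(t)\in D$, and affinely independent points $y^0(t),\dots,y^{d-i}(t)\in\Phi(x(t),\ell(t))$.

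Fix $t_0$, put $\ell_0:=\ell(t_0)$, and choose $u\in\partial_x\varphi(x(t_0),\ell_0)$. For each index $a$,
$$\ell_0^\top y^a(t)-u^\top x(t)\ \ge\ \varphi(x(t),\ell_0)-u^\top x(t)\ \ge\ \varphi(x(t_0),\ell_0)-u^\top x(t_0),$$
with equality at $t_0$. Hence the Jacobians satisfy $\ell_0^\top\dot y^a(t_0)=u^\top\dot x(t_0)$, and the right-hand side is independent of $a$.

Differentiating $\ell(t)^\top(y^a(t)-y^0(t))=0$ now shows that the range of $\dot\ell(t_0)$ is orthogonal to $y^a(t_0)-y^0(t_0)$ for $a\in[d-i]$. It is also orthogonal to $\bar k$. These $d-i+1$ vectors are linearly independent, because $\ell_0$ annihilates the differences but not $\bar k$. Thus $q\le m-(d-i+1)=i$. □

The next lemma starts with the perturbation argument behind Straszewicz's theorem.

**Lemma 3.2** *Let Assumption 2 hold, let $x\in D$ and $R_0>\max_{y\in F(x)}\|y\|$, and let $\ell^0\in\Gamma(x)$ be regular of dimension $i$. Every neighborhood of $\ell^0$ contains a nonempty $i$-dimensional submanifold $\mathcal M\subseteq\Gamma(x)\cap\Delta_i$ with the following property. There is $\kappa>0$ such that, for each $\ell\in\mathcal M$, some $y\in\Phi(x,\ell)$ with $\|y\|\le R_0$ satisfies*
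$$v^\top y-\varphi(x,v)\ge\kappa\|v-\ell\|^2\quad\text{for all }v\in\Lambda.\tag{3.1}$$

*Proof.* Write $h_y(v):=v^\top y-\varphi(x,v)$, and note that every affine function on $\Lambda$ has the form $v\mapsto v^\top y$. Let $U$ be an arbitrarily small open neighborhood of $\ell^0$ in which all extreme directions are regular of dimension $i$.

As $\ell^0$ is extreme, the point $(\ell^0,\varphi(x,\ell^0))$ lies neither in nor below the compact convex hull of the graph of $\varphi(x,\cdot)$ over $\Lambda\setminus U$. Strict separation by a nonvertical hyperplane gives $y^0$ with $h_{y^0}(\ell^0)<0$ and $h_{y^0}\ge0$ on $\Lambda\setminus U$. For small $\kappa_0>0$, a minimizer $\ell^1$ of $h_{y^0}(v)-\kappa_0\|v\|^2$ over $\Lambda$ therefore lies in $U$. Since $\|v\|^2-\|v-\ell^1\|^2$ is affine, there is $y^1$ with
$$h_{y^1}(\ell^1)=0,\qquad h_{y^1}(v)\ge\kappa_0\|v-\ell^1\|^2\quad\text{on }\Lambda .$$
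In particular, $\ell^1\in\Gamma(x)$.

Let $\theta$ be a $C^2$ parametrization of a neighborhood of $\ell^1$ in $\Gamma(x)\cap U$, with $\theta(0)=\ell^1$. The Hessian of $h_{y^1}\circ\theta$ at $0$ is positive definite. So there are a closed ball $T\subseteq\mathbb R^i$ about $0$ and $\eta>0$ such that two statements hold uniformly for $\|y-y^1\|<\eta$. The Hessian of $h_y\circ\theta$ is positive definite on $T$, and $h_y$ is bounded below by a positive constant on $\Gamma(x)\setminus\theta(T)$. For $i=0$, the first statement is void.

Let $Y(t)$ be the set of $y$ for which $h_y\circ\theta$ and its gradient vanish at $t$. These are $i+1$ linear equations whose data are continuous in $t$. They are independent, since $\bar k^\top\theta=1$ and $\bar k^\top\dot\theta=0$. Thus $Y(t)$ is an affine space of dimension $d-i$. As $y^1\in Y(0)$, it meets the open ball $\|y-y^1\|<\eta$ for all small $t$. Let $\mathcal M$ be the image under $\theta$ of a small open ball of such $t$.

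For $y$ in this intersection, Taylor's formula gives (3.1) for $\ell=\theta(t)$ and all $v\in\Gamma(x)$, with a uniform $\kappa$. By (2.3) and convexity of the squared norm, it extends to all $v\in\Lambda$. Hence $y\in\Phi(x,\ell)$, and $\dim\Phi(x,\ell)\ge d-i$.

Finally, write $y=y'+y''$ with $y'\in F(x)$ and $y''\in C$. The vectors $y''$ are bounded, so $\|y'+\sigma y''\|\le R_0$ for a fixed $\sigma\in(0,1]$. We have $0\le h_{y'}\le h_y$ and $h_{y'+\sigma y''}=(1-\sigma)h_{y'}+\sigma h_y$. Thus $y'+\sigma y''$ has the required properties, with $\sigma\kappa$ in place of $\kappa$. □

Since regular directions are dense, the two lemmas give the following.

**Corollary 3.3** *Let Assumption 2 hold. If $x\in D$ and $j(x)\le i$, then $\Gamma(x)\subseteq\operatorname{cl}(\Delta_i)$. The latter is a semialgebraic set of dimension at most $i$ that does not depend on $x$.*

The case $i=0$ shows that the structural hypothesis of [10, Theorem 3.21] holds automatically in our setting.

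**Theorem 3.4** *Let $F$ have compact values and a convex semialgebraic graph. There is a matrix $A$ such that*
$$F(x)=\{y\mid Ay\le b(x)\},\qquad b_i(x):=\max_{y\in F(x)}A_iy,$$
*for every $x\in\operatorname{int}(\operatorname{dom}(F))$ at which $F(x)$ is a polytope. If Assumption 2 holds, $C$ is polyhedral, and $F$ is polytope-valued on $\Omega$, then $(\mathcal{SP}^\diamondsuit)$ satisfies (wFDVP) for each $\diamondsuit\in\{l,u,s\}$.*

*Proof.* Use one of the $2^m$ orthants $O$ as ordering cone. If $F(x)$ is a polytope, then $j(x)=0$, so $\Gamma(x)$ lies in the finite set $\Delta_0$ belonging to $O$. Therefore $F(x)+O$ is described by the inequalities $\ell^\top y\ge\varphi(x,\ell)$, $\ell\in\Delta_0$. Every separating direction lies in the dual cone of some orthant, so $F(x)=\bigcap_O(F(x)+O)$. Take the negatives of all these directions as the rows of $A$.

For polyhedral $C$, maps whose values are polytopes of this form satisfy (wFDVP) by [10, Theorem 3.21]. □

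### 3.2 Approximation in the Image Space

The following proposition is the main step. Semialgebraicity allows us to attach a bounded number of points of the graph to each direction without increasing the dimension of the set of directions. Convexity then turns a distance $\sqrt\varepsilon$ between these data into an error of order $\varepsilon$.

**Proposition 3.5** *Let Assumption 2 hold and let $\Gamma\subseteq\Lambda$ be semialgebraic of dimension at most $i$. There is $c>0$ such that, for every $\varepsilon\in(0,1]$, the set $\Gamma$ has a partition into at most $c\varepsilon^{-i/2}$ classes with the following property. If $x\in\Omega$, $\|y\|\le R$, and $\ell\in\Gamma$ attains the maximum in (2.2), then every $\ell'$ in the class of $\ell$ satisfies*
$$\varphi(x,\ell')-\ell'^\top y\ge\tau(x,y)-\varepsilon .$$

*Proof.* It suffices to prove this with the error $(4d+3)\varepsilon$. Choose a finite union $X$ of closed balls with $\Omega\subseteq X\subseteq D$, and choose $R'\ge R$ with $F(X)\subseteq\bar{\mathbb B}(0,R')$. For $z=(x,y)\in Z:=X\times\bar{\mathbb B}(0,R')$ and $v\in\Lambda$, put
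$$g(z,v):=\tau(x,y)+v^\top y-\varphi(x,v)\ \ge0,\qquad Z(\ell):=\{z\in Z\mid g(z,\ell)=0\}.$$
The function $g$ is continuous, semialgebraic, and convex in $v$. For every $x\in X$, the compact set $Z(\ell)$ contains a point $(x,y)$: take a minimizer of $\ell^\top y$ over $F(x)$.

For $u\in\partial_x\varphi(x,v)$ and $u'\in\partial_x\varphi(x',v')$, the two subgradient inequalities give
$$g(z,v')+g(z',v)\le g(z,v)+g(z',v')+(v'-v)^\top(y-y')+(u-u')^\top(x-x').\tag{3.2}$$

*Step 1: boundedly many points of $Z$ for each direction.* For $\ell\in\Gamma$, consider
$$K(\ell):=\{v\in\Lambda\mid g(z,v)\le\varepsilon\text{ for all }z\in Z(\ell)\}.$$
This set is compact and convex. By uniform continuity it contains all points of $\Lambda$ near $\ell$, so it has interior points. Let $p+E$ and $v^1,\dots,v^r$ be the ellipsoid and the boundary points from Proposition 2.4, and let $H_a$ be the half-space supporting $p+E$ at $v^a$.

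If $v^a$ is a boundary point of $\Lambda$, then $\Lambda\subseteq H_a$, and we choose any $z^a\in Z(\ell)$. Otherwise, compactness gives $z^a\in Z(\ell)$ with $g(z^a,v^a)=\varepsilon$. As $g(z^a,\ell)=0$, convexity shows that $v^a$ is a boundary point of $\{v\in\Lambda\mid g(z^a,v)\le\varepsilon\}$. This convex set contains $p+E$, and hence lies in $H_a$. Altogether,
$$p+E\subseteq K(\ell),\qquad \{v\in\Lambda\mid g(z^a,v)\le\varepsilon\text{ for all }a\in[r]\}\subseteq p+dE.\tag{3.3}$$
In particular, $\ell\in p+dE$. Write $z^a=(x^a,y^a)$ and choose $u^a\in\partial_x\varphi(x^a,p)$.

*Step 2: a first partition.* Represent $E$ by a matrix. Then (3.3) and the conditions $z^a\in Z(\ell)$ and $u^a\in\partial_x\varphi(x^a,p)$ are first-order conditions in semialgebraic data. We can therefore choose $E$ and
$$w:=(p,z^1,\dots,z^r,u^1,\dots,u^r)$$
to satisfy them and to be semialgebraic functions of $(\varepsilon,\ell)\in(0,1]\times\Gamma$.

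The sets $w(\varepsilon,\Gamma)$ form a uniformly bounded semialgebraic family of dimension at most $i$. By Proposition 2.3, $\Gamma$ splits into $O(\varepsilon^{-i/2})$ parts, on each of which $w(\varepsilon,\cdot)$ varies by at most $\sqrt\varepsilon$.

Let $\ell,\ell'$ lie in one part, and mark the data of $\ell'$ with primes. By (3.2) and $g\ge0$,
$$g(z^a,p')\le g(z^a,p)+g(z'^a,p')+\|w-w'\|^2\le3\varepsilon\qquad(a\in[r]).$$
Thus $v:=(2\ell+p')/3$ satisfies $g(z^a,v)\le\varepsilon$ for all $a$, and (3.3) gives $v\in p+dE$. Consequently,
$$p'-p=3(v-p)-2(\ell-p)\in5dE.\tag{3.4}$$

*Step 3: a bounded refinement.* Fix a part, and let $S$ be the closed convex hull of all differences of its centers. Then $S=-S$, and all these centers lie in one translate of $S$. By (3.4), $S\subseteq10dE$ for the ellipsoid $E$ of every member of the part.

A volume comparison in the linear span of $S$ shows that $S$ is covered by at most $(1+80d)^d$ translates of $S/(40d)$. Subdivide the part accordingly. Any two members $\ell,\ell'$ of a resulting class satisfy
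$$p-p'\in\tfrac1{20d}S\subseteq\tfrac12E'.\tag{3.5}$$
The number of classes is still $O(\varepsilon^{-i/2})$.

*Step 4: the estimate.* Let $\ell,\ell'$ lie in one class and let $z=(x,y)\in Z(\ell)$ be arbitrary. Choose $z'=(x,y')\in Z(\ell')$ with the same $x$. The term $\varphi(x,v)$ cancels in
$$\alpha(v):=g(z,v)-g(z',v),$$
so $\alpha$ is affine. Moreover, $\alpha\le\varepsilon$ on $K(\ell)$ and $\alpha\ge-\varepsilon$ on $K(\ell')$.

By (3.5) and $\ell'\in p'+dE'$, we have $p-\ell'\in(d+\frac12)E'$. Hence
$$\tilde p:=p+\frac{p-\ell'}{2d+1}\in p'+E'\subseteq K(\ell').$$
Since $\ell'=(2d+2)p-(2d+1)\tilde p$, we obtain
$$g(z,\ell')=\alpha(\ell')=(2d+2)\alpha(p)-(2d+1)\alpha(\tilde p)\le(4d+3)\varepsilon .$$
This is the assertion. □

The partition does not have to be computed. It serves to analyze the following procedure.

**Algorithm 1** Start with a set $\mathcal L$ consisting of one extreme direction of some $F(x)$, $x\in\Omega$. While there are $x\in\Omega$ and $\|y\|\le R$ with $\tau(x,y)-\tau_{\mathcal L}(x,y)>\varepsilon$, choose any such pair, and add to $\mathcal L$ any $\ell\in\Gamma(x)$ attaining the maximum in (2.2).

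We can now answer the question from the introduction.

**Theorem 3.6** *Let Assumption 2 hold, and choose $x^*\in\Omega$ with $j(x^*)=j$. There are $c_1,c_2>0$ such that, for all $\varepsilon\in(0,1]$, every run of Algorithm 1 terminates with a set $\mathcal L$ satisfying*
$$c_1\varepsilon^{-j/2}\le N(x^*,\varepsilon)\le N(\Omega,\varepsilon)\le|\mathcal L|\le c_2\varepsilon^{-j/2}.$$
*In particular, $N(\Omega,\varepsilon)\le(c_2/c_1)\,N(x^*,\varepsilon)$.*

*Proof.* By Corollary 3.3, all directions chosen by the algorithm lie in $\Gamma:=\operatorname{cl}(\Delta_j)$, which has dimension at most $j$. Apply Proposition 3.5 to this set. If the class of a newly added direction already met $\mathcal L$, we would have $\tau(x,y)-\tau_{\mathcal L}(x,y)\le\varepsilon$, contrary to the choice of $(x,y)$. So each class is used at most once. This proves termination and the last inequality. At termination, $\mathcal L$ is $\varepsilon$-accurate at every point of $\Omega$, which gives the third inequality. The second holds by definition.

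The first inequality is clear for $j=0$. Otherwise, apply Lemma 3.2 with $x=x^*$, $R_0=R$, and a regular direction of dimension $j$. For $\ell\in\mathcal M$, the point $y$ in (3.1) has $\tau(x^*,y)=0$. Every set that is $\varepsilon$-accurate at $x^*$ therefore contains some $v$ with $\kappa\|v-\ell\|^2\le\varepsilon$. Its points are thus the centers of balls of radius $\sqrt{\varepsilon/\kappa}$ covering a fixed $j$-dimensional manifold. This requires at least $c_1\varepsilon^{-j/2}$ balls. □

If arbitrary maximizers in (2.2) are allowed in Algorithm 1, the same proof with $\Gamma=\Lambda$ gives $|\mathcal L|=O(\varepsilon^{-(m-1)/2})$.

### 3.3 Approximation in the Preimage Space

Put $j^l:=j$, let $j^u$ be the corresponding number for the map $-F$, and put $j^s:=\max\{j^l,j^u\}$. The next result reduces the number of objectives in [10, Theorem 3.3]. It also gives a quantitative version of the domination property in [10, Theorem 3.11].

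**Theorem 3.7** *Let Assumption 2 hold and $\diamondsuit\in\{l,u,s\}$. There is $c>0$ such that, for each $\varepsilon\in(0,1]$, there are $\mathcal L,\mathcal U$ with*
$$|\mathcal L|+|\mathcal U|\le c\,\varepsilon^{-j^\diamondsuit/2}\le c\,\varepsilon^{-(m-1)/2}$$
*and*
$$\operatorname{wargmin}(\mathrm{MOP}_{\mathcal L,\mathcal U})\subseteq\operatorname{wargmin}(\mathcal{SP}^\diamondsuit)\subseteq\varepsilon\text{-}\operatorname{wargmin}(\mathrm{MOP}_{\mathcal L,\mathcal U}).\tag{3.6}$$
*Moreover, for each $x\in\Omega$ there is $\bar x\in\operatorname{argmin}(\mathrm{MOP}_{\mathcal L,\mathcal U})$ with $F(\bar x)-\varepsilon\bar k\preceq_C^\diamondsuit F(x)$.*

*Proof.* Let $\eta:=\varepsilon/\max\{1,\|\bar k\|\}$. By Theorem 3.6, choose $\mathcal L$ to be $\eta$-accurate on $\Omega$ for $F$ if $\diamondsuit\in\{l,s\}$, and $\mathcal U$ to be $\eta$-accurate on $\Omega$ for $-F$ if $\diamondsuit\in\{u,s\}$. The first inclusion is (2.1).

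Suppose that $f_{\mathcal L,\mathcal U}(x)<f_{\mathcal L,\mathcal U}(\bar x)-\varepsilon e$, and let $\diamondsuit\in\{l,s\}$. Since $\|\ell\|\ge1/\|\bar k\|$ on $\Lambda$, we have $\varphi(x,\ell)<\varphi(\bar x,\ell)-\eta$ for all $\ell\in\mathcal L$. For $y\in F(\bar x)$, this gives $\tau_{\mathcal L}(x,y)<-\eta$, and so $\tau(x,y)<0$. Hence $F(x)\prec^l_CF(\bar x)$.

For $\diamondsuit\in\{u,s\}$, apply this argument to $-F$ with $x$ and $\bar x$ interchanged. The minimum value function of $-F$ is $-\psi$, and the conclusion $-F(\bar x)\prec^l_C-F(x)$ means $F(x)\prec^u_CF(\bar x)$. This proves (3.6).

Finally, $f_{\mathcal L,\mathcal U}$ is continuous on the compact set $\Omega$. Given $x$, there is thus a Pareto minimal $\bar x$ with $f_{\mathcal L,\mathcal U}(\bar x)\le f_{\mathcal L,\mathcal U}(x)$. If $\diamondsuit\in\{l,s\}$ and $y\in F(x)$, then $\tau_{\mathcal L}(\bar x,y)\le0$, so $\tau(\bar x,y)\le\varepsilon$. This means $F(\bar x)-\varepsilon\bar k\preceq^l_CF(x)$. The upper-type relation follows again by passing to $-F$ and interchanging the two points. □

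**Remark 3.8** The proof of (3.6) only compares pairs of values. It therefore applies to $F=G\circ b$, where $G$ satisfies Assumption 2 on a compact set containing $b(\Omega)$ and the function $b$ is otherwise arbitrary. For instance, let
$$F(x)=\{y\mid g_i(y)\le b_i(x),\ i\in[s]\}$$
be bounded, with convex semialgebraic functions $g_i\colon\mathbb R^m\to\mathbb R$. If $C$ is semialgebraic and $b(\Omega)$ lies in a compact set of right-hand sides satisfying Slater's condition, then (3.6) holds with $O(\varepsilon^{-(m-1)/2})$ objectives. This is a counterpart of [10, Theorem 3.21] for nonlinear constraints, and the graph of $F$ itself need not be convex.

A particular problem may satisfy (3.6) with fewer objectives. As a bound in terms of the values, however, the exponent for $\diamondsuit=l$ cannot be improved.

**Proposition 3.9** *Let $C$ be a semialgebraic cone as in Assumption 1, and let $K\subseteq\mathbb R^m$ be nonempty, compact, convex and semialgebraic, with an $i$-dimensional set of extreme directions. There is a problem satisfying Assumption 2, with convex $\Omega$ and $j=i$, whose values on $\Omega$ are positive homothets of $K$, and for which (3.6) with $\diamondsuit=l$ forces $|\mathcal L|\ge c\varepsilon^{-i/2}$. Here $c>0$ is independent of $\varepsilon\in(0,1]$.*

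*Proof.* Let $R_0>\max_{y\in K}\|y\|$ and $Y:=(K+C)\cap\bar{\mathbb B}(0,R_0)$. Define $F(a,t):=a+tK$ for $t\ge0$, with empty values for $t<0$, and
$$\Omega:=\{((1-t)y,t)\mid y\in Y,\ \tfrac12\le t\le1\}.$$
Assumption 2 holds, $\Omega$ is convex, and $j=i$. With $x^0:=(0,1)$, all values on $\Omega$ lie in $F(x^0)+C=K+C$.

Apply Lemma 3.2 at $x^0$ with a regular direction of dimension $i$. For $\ell\in\mathcal M$ and the corresponding $y\in Y$, put $\bar x:=(y/2,1/2)$. Then
$$\varphi(\bar x,v)-\varphi(x^0,v)=\tfrac12\big(v^\top y-\varphi(x^0,v)\big)\ge\tfrac\kappa2\|v-\ell\|^2,$$
and the left-hand side vanishes at $v=\ell$. So $\bar x$ minimizes $\varphi(\cdot,\ell)$ over $\Omega$, and it is weakly minimal by (2.1). Comparing $\bar x$ with $x^0$ in (3.6) yields $v\in\mathcal L$ with $\kappa\|v-\ell\|^2\le2\varepsilon\|v\|$. Since $\Lambda$ is bounded, the covering argument from Theorem 3.6 completes the proof. □

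For $i\ge1$, these problems satisfy the hypotheses of [10, Theorem 3.24], but they fail (wFDVP). The dependence of the directions on the solution in that theorem is therefore unavoidable.

### 3.4 Necessity of the Assumptions

In this subsection, $C=\mathbb R^m_+$ and $\bar k=e$, so $\Lambda$ is the standard simplex. Each example below satisfies Assumption 1, and its values on $\Omega$ are polytopes given by at most $2m+2$ inequalities. Thus $|\Gamma(x)|$, and with it $N(x,\varepsilon)$, is bounded in terms of $m$ alone. Nevertheless, $N(\Omega,\varepsilon)$ has the largest possible order $\varepsilon^{-(m-1)}$. This will follow from the next lemma whenever the directions $a$ in it fill a $d$-dimensional cube.

**Lemma 3.10** *Let $x\in\Omega$ and $a\in\Lambda$. Suppose that $y^0$ minimizes $a^\top y$ over $F(x)$, and that $y^0+w\in F(x)$ whenever $a^\top w=0$ and $\|w\|_\infty\le\frac14$. Then every set that is $\varepsilon$-accurate at $x$ contains some $v$ with $\|v-a\|\le8\varepsilon$.*

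*Proof.* For $v\in\Lambda\setminus\{a\}$, let
$$w:=\frac{\big(a^\top(v-a)\big)e-(v-a)}{8\|v-a\|}.$$
Then $a^\top w=0$, $\|w\|_\infty\le\frac14$, and $v^\top w=-\|v-a\|/8$. Thus $\varphi(x,v)-v^\top y^0\le-\|v-a\|/8$, while $\tau(x,y^0)=0$. □

**Example 3.11** *(Nonconvex graph.)* Let $P(a):=\{y\in[-1,1]^m\mid a^\top y\ge0\}$ for $a\in\mathbb R^m$, and take $F=P$ and $\Omega=\Lambda$. Only the convexity of the graph is missing from Assumption 2. Lemma 3.10 applies to every $a\in\Lambda$ with $y^0=0$.

**Example 3.12** *(Feasible points on the boundary of the domain.)* Let $\operatorname{gph}(F)$ be the convex hull of $\{(a,\|a\|^2,y)\mid a\in\Lambda,\ y\in P(a)\}$, and let $\Omega:=\{(a,\|a\|^2)\mid a\in\Lambda\}$. Strict convexity of the squared norm gives $F(a,\|a\|^2)=P(a)$, so Lemma 3.10 applies as before. Only the condition $\Omega\subseteq D$ is missing.

**Example 3.13** *(A convex graph that is not semialgebraic.)* Let $n:=2d+1$, let $M$ be a large integer, and put $\rho_i:=M^{-i}/4$ and $\delta_i:=2^{-i}\rho_i^2$. Consider an infinite rooted tree in which every node has $(2M^2)^d$ children.

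To each node $\alpha$ of level $i$, attach a $d$-dimensional cube $Q_\alpha\subseteq\Lambda$ with center $a_\alpha$ and diameter $\delta_{i+1}$ in the norm $\|\cdot\|_1$, such that the cubes of the children subdivide $Q_\alpha$. Attach also a point $x_\alpha\in\mathbb R^n$, starting with $0$ at the root. We require that, for the children $\beta$ of $\alpha$, the balls $\bar{\mathbb B}(x_\beta,2\rho_{i+1})$ are disjoint and contained in $\bar{\mathbb B}(x_\alpha,\rho_i)$. This is possible for large $M$, because the order $M^n$ of such balls fit and $n>2d$.

At the root, put $q_\alpha(x,y):=a_\alpha^\top y$. For a node $\beta$ of level $i\ge1$ with parent $\alpha$, put
$$q_\beta(x,y):=q_\alpha(x,y)+(a_\beta-a_\alpha)^\top y+2^{-i}\big(\|x-x_\beta\|^2-2\rho_i^2\big).$$
For $y\in[-1,1]^m$ we have $|(a_\beta-a_\alpha)^\top y|\le\delta_i$, and therefore
$$q_\beta\le q_\alpha\ \text{ if }\|x-x_\beta\|\le\rho_i,\qquad q_\beta\ge q_\alpha\ \text{ if }\|x-x_\beta\|\ge2\rho_i.\tag{3.7}$$

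Let $\Omega:=\bar{\mathbb B}(0,\frac14)$ and
$$F(x):=\|x\|^2e+\big\{y\in[-1,1-\|x\|^2]^m\ \big|\ q_\alpha(x,y)\ge0\text{ for all }\alpha\big\}$$
for $\|x\|\le\frac12$, with empty values elsewhere. The point $y=e/2$ always satisfies the constraints, since $2\sum_{i\ge1}\delta_i<\frac12$. Hence $\Omega\subseteq D$.

The graph is convex. Indeed, in the variables $x$ and $\tilde y=y+\|x\|^2e$, the box constraints are convex, and a function $q_\alpha$ of level $i$ is an affine function minus $2^{-i}\|x\|^2$.

Fix $x\in\Omega$. The nodes $\beta$ with $\|x-x_\beta\|\le2\rho_i$, where $i$ is the level of $\beta$, form a path from the root. By (3.7), all constraints off this path are redundant, and the functions $q_\beta$ decrease along the path, except possibly in its last step. If the path is finite, its last two constraints therefore suffice. If it is infinite, its constraints reduce to the single limit constraint $a^\top y\ge\sigma$, where $a$ is the common point of its cubes and $0\le\sigma\le\frac12$. So $F(x)$ is always given by at most $2m+2$ inequalities.

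In the infinite case, Lemma 3.10 applies with $y^0=(\|x\|^2+\sigma)e$. Every $a$ in the root cube occurs in this way, since the nested balls along a branch have a common point in $\Omega$. Only semialgebraicity is missing from Assumption 2, so it cannot be dropped from Theorem 3.6. As infinitely many facet normals occur, it cannot be dropped from the first assertion of Theorem 3.4 either.

## 4 Conclusions

Under Assumption 2, fixing the directions in advance costs only a constant factor compared with approximating the hardest single value. The exact order is $\varepsilon^{-j/2}$, where $j$ is the largest dimension of a set of extreme directions, and a cutting-plane loop attains it. For polytope values and a polyhedral cone, this becomes an exact vectorization. In general it reduces the guaranteed number of objectives for the sandwiching property from the order $\varepsilon^{-(m-1)}$ to at most the order $\varepsilon^{-(m-1)/2}$.

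We have bounded the number of directions only. Finding a violated pair in Algorithm 1 is in general a nonconvex problem. The constants depend on the data, including the dimensions, and we have not estimated them. It also remains open to determine, for each individual problem, the exact order of the number of objectives needed for (3.6).
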